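\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\SN}{\mathbb{S}^{N-1}(\sqrt N)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Temperature chaos beyond the free energy]{Temperature chaos beyond the free energy in generic spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the Gibbs measures of a generic mixed spherical model without external field at two temperatures, including the cases in which an overlap between them costs no free energy. We prove that replicas from both measures lie on one ultrametric tree, and that their absolute overlap is confined to the common support of the two Parisi measures. For generic full-RSB mixtures with $(\nu'')^{-1/2}$ concave, we show that the tail of this overlap is strictly smaller than in the generalized random energy model. Thus the states at the lower temperature do not descend from those at the higher one, and clusters do not keep their relative weights, contrary to a conjecture of Rizzo. For the logarithmic mixtures, which lie on the boundary of this class, temperature chaos holds although a whole interval of overlaps has no free energy cost. Whether the overlap tends to zero in the rest of the class remains open.
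\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the dependence on temperature of the Gibbs measure of a mixed spherical spin glass. Let $J^{(p)}_{i_1,\dots,i_p}$ be independent standard Gaussian variables and let $\gamma_p\ge0$. The \emph{Hamiltonian} is
\begin{equation}
H_N(\bs)=\sum_{p\ge2}\gamma_pH_{N,p}(\bs),\qquad
H_{N,p}(\bs)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^NJ^{(p)}_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
\end{equation}
We assume throughout that the \emph{mixture} $\nu(x)=\sum_p\gamma_p^2x^p$ has radius of convergence larger than $1$. The Gibbs measure $G_{N,\beta}$ has density $e^{\beta H_N}/Z_{N,\beta}$ with respect to the uniform probability measure on $\SN$. (The sign of $H_N$ is immaterial.) The \emph{overlap} of two points on this sphere is $R=R(\bs,\bs')=\langle\bs,\bs'\rangle/N$. For $0<\beta_1<\beta_2$, set
\[
P_N=\E\,\big[G_{N,\beta_1}\times G_{N,\beta_2}\big].
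\]
\emph{Temperature chaos} holds if $P_N(|R|\ge\epsilon)\to0$ for every $\epsilon>0$.

Subag \cite{SubagPure} showed that the pure models are not chaotic at low temperature. Ben Arous, Subag and Zeitouni \cite{BSZ} proved low temperature chaos for a class of mixed models with one-step replica symmetry breaking (1-RSB), and found its cause. The states are bands around deep critical points on an inner sphere whose radius depends on $\beta$, and a second moment bound makes the deep points on different spheres orthogonal. Chen and Panchenko \cite{CP17} proved chaos for generic even models whose Parisi measures, multiplied by the respective inverse temperatures, differ in every neighborhood of zero. For Ising spins, see Panchenko \cite{PanChaos} and the recent work of Aronow and Lopatto \cite{AL}.

These results do not cover the spherical models in which a nonzero overlap between two temperatures has no free energy cost. Rizzo \cite{Rizzo} found by the replica method that the cost vanishes for models with full RSB. He concluded that these models are not chaotic, that the overlaps between different temperatures are ultrametric, and that cooling adds branches to a fixed tree of states. He also conjectured that the reference free energies of the clusters do not depend on temperature, as in the generalized random energy model (GREM). The vanishing of the cost was proved by Subag \cite{SubagLand}. It says nothing about the limit of $P_N$, and the difficulty of that question is pointed out in \cite{CP17}.

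Our aim is to study the limit of $P_N$ in this regime. For generic mixtures, we confirm the ultrametricity, show that cooling does not refine the equilibrium states, and disprove the conjecture on cluster weights. We also show that a vanishing cost does not imply the absence of chaos.

\subsection{Main results}
We always make the following assumption. Any mixture satisfies it after an arbitrarily small change of the coefficients.

\medskip
\noindent\textbf{Condition G.} The sum of $1/p$ over all even $p$ with $\gamma_p>0$ is infinite.
\medskip

For $a=1,2$, let $\mu_a$ be the Parisi measure at $\beta_a$ (see Section \ref{sec:parisi}), and set
\[
q_a=\max\supp\mu_a,\qquad \zeta_a(t)=\beta_a\,\mu_a([0,t]).
\]
Let $\mathbb I=\{1,2\}\times\mathbb N$, and call the first coordinate $a(i)$ of $i\in\mathbb I$ its \emph{type}. Given $H_N$, sample independent replicas $\bs^i$ from $G_{N,\beta_{a(i)}}$. A \emph{limit array} $Q=(Q_{ij})_{i,j\in\mathbb I}$ is any subsequential limit in law of $(|R(\bs^i,\bs^j)|)_{i,j\in\mathbb I}$. We write $\lambda$ for the law of $Q_{ij}$ when $i$ and $j$ have different types. Temperature chaos means that $\lambda=\delta_0$ for every limit array.

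\begin{thm}[One tree for two temperatures]\label{thm:tree}
Assume Condition G and let $0<\beta_1<\beta_2$. Every limit array has the following properties.
\begin{enumerate}
\item Almost surely, $Q_{ij}\ge\min(Q_{ik},Q_{kj})$ for all $i,j,k\in\mathbb I$.
\item We have $\supp\lambda\subset\supp\mu_1\cap\supp\mu_2$, and every atom of $\lambda$ in $(0,1]$ is an atom of both $\mu_1$ and $\mu_2$.
\item If $r=\max\supp\lambda$ is positive, then $\zeta_1=\zeta_2$ on $[0,r)$, and $r<q_2$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:chaos}
Assume Condition G and let $0<\beta_1<\beta_2$.
\begin{enumerate}
\item Temperature chaos holds if $\supp\mu_1\cap\supp\mu_2=\{0\}$. It also holds if $\supp\mu_2$ has at most two points.
\item Fix $\beta_2$. For all $\beta_1<\beta_2$ with $q_1>0$, apart from at most one value of $\beta_1$ for each atom of $\mu_2$ in $(0,q_2)$,
\begin{equation}\label{eq:states}
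\lim_{\epsilon\to0}\limsup_{N\to\infty}P_N(|R|\ge q_1-\epsilon)=0.
\end{equation}
\end{enumerate}
\end{cor}

Part (1) gives chaos in the entire 1-RSB phase of a generic model, with no second moment condition and no restriction to large $\beta$. Part (2) concerns the pure states. If a state at $\beta_2$ arose by splitting an equilibrium state at $\beta_1$, samples from the two would have overlap $q_1$. This is what \eqref{eq:states} excludes.

The models considered by Rizzo are described by the next condition.

\medskip
\noindent\textbf{Condition C.} We have $\gamma_2>0$, and $\varphi=(\nu'')^{-1/2}$ is concave on $[0,1]$.
\medskip

Under Condition C, set $\beta_c=\varphi(0)$ and
\[
\zeta(t)=-\varphi'(t)=\frac{\nu'''(t)}{2\nu''(t)^{3/2}}.
\]
For $\beta_a>\beta_c$, the point $q_a$ solves $\varphi(q)=\beta_a(1-q)$, and $\zeta_a=\zeta$ on $[0,q_a)$; see Lemma \ref{lem:parisi}. In particular $\zeta_1=\zeta_2$ on $[0,q_1)$, so the criterion of \cite{CP17} does not apply. Unless $\varphi$ is affine, $\supp\mu_a=[0,q_a]$, that is, the model has full RSB.

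\begin{thm}[Full replica symmetry breaking]\label{thm:frsb}
Assume Conditions G and C, with $\varphi$ not affine, and let $\beta_c<\beta_1<\beta_2$. Then for every $\rho\in(0,q_1)$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}P_N(|R|\ge\rho)<1-\frac{\zeta(\rho)}{\zeta(q_1)}.
\end{equation}
\end{thm}

Letting $\rho\uparrow q_1$ gives \eqref{eq:states} for every such pair of temperatures. Letting $\rho\downarrow0$ shows that the two samples are asymptotically orthogonal with probability at least $\zeta(0)/\zeta(q_1)$. If $\gamma_3>0$, this ratio tends to $1$ as $\beta_1\downarrow\beta_c$.

The right-hand side of \eqref{eq:main} is the value in the GREM picture. More precisely, in Section \ref{sec:distinct} we give each cluster at overlap $\rho$ a \emph{share} at each temperature, by sampling replicas whose mutual overlaps are smaller than $q_1$. Equality holds in the limit exactly when the two shares of every cluster agree. This agreement is our formulation of the conjecture that reference free energies do not depend on temperature; see Remark \ref{rem:grem}. The strict inequality refutes it.

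When $\varphi$ is affine, the mixture is logarithmic and we can identify the limit.

\begin{thm}[Chaos with no free energy cost]\label{thm:log}
Let $b>0$, $\theta\in(0,1)$ and
\begin{equation}\label{eq:log}
\nu(x)=b^2\big(-\log(1-\theta x)-\theta x\big).
\end{equation}
Temperature chaos holds for all $0<\beta_1<\beta_2$. However, if $\beta_1>1/(\theta b)$, then $q_1>0$, and for all $\rho\in(0,q_1]$ and $\epsilon>0$,
\begin{equation}\label{eq:nocost}
\lim_{N\to\infty}\frac1N\log G_{N,\beta_1}\times G_{N,\beta_2}\big(|R-\rho|\le\epsilon\big)=0\quad\text{in probability}.
\end{equation}
\end{thm}

Thus the free energy of two coupled replicas does not decide temperature chaos. The mixtures \eqref{eq:log} mark the edge of the setting of \cite{BSZ}: on every inner sphere they are critical in the sense of \cite{ABA}, that is, on the boundary of the pure-like class.

The family $\nu''(x)=(1-\theta x)^{-2\alpha}$, $0<\alpha\le1$, connects the two theorems. It satisfies Conditions G and C, and it is logarithmic for $\alpha=1$. For $\beta_c<\beta_1<\beta_2$, our results give $\lambda(\{0\})\ge(1-\theta q_1)^{1-\alpha}$.

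\begin{rem}
We prove no lower bound on the left-hand side of \eqref{eq:main}. Rizzo's prediction that it is positive is therefore neither proved nor refuted here when $\varphi$ is not affine. Our arguments also do not cover finite mixtures such as $x^2+cx^4$, which violate Condition G.
\end{rem}

\section{Outline of proofs}

Because of \eqref{eq:nocost}, the two-temperature events we study cannot be excluded by estimates at exponential scale. We work instead with identities satisfied by the limit arrays.

\subsection{Duplication}
Condition G yields the Ghirlanda--Guerra identities for two temperatures of \cite{CP13}. In Section \ref{sec:dup} we deduce that any replica can be duplicated without creating a larger overlap, whatever the types of the other replicas. This extends the key step in Panchenko's proof of ultrametricity \cite{PanUltra}. Invariance properties of two coupled systems were used in \cite{PanChaos}, and large families of replicas at two temperatures are also constructed in \cite{AL}. The new consequence is that duplication turns any overlap between the two temperatures into an overlap within each of them.

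\subsection{Distinct clusters}
Under Condition C, the measure $\mu_2$ has no atom at $q_1$. Hence replicas of different types have overlap strictly smaller than $q_1$. In Section \ref{sec:distinct} we condition replicas of the same type to have this property as well. The conditioning does not change $\lambda$, and it replaces both $\mu_1$ and $\mu_2$ by the law with distribution function $\zeta/\zeta(q_1)$. The difference between the two sides of \eqref{eq:main} becomes half the mean squared distance between the shares.

\subsection{Level crossings of order one}
To show that this distance is positive, we perturb the couplings of a higher degree in a direction built from the $2$-spin couplings. The perturbation has Gaussian norm of order one. It shifts the energy of a cluster by an amount proportional to $H_{N,2}/N$, which takes different values at the two temperatures. Integration by parts in this direction gives an identity that involves only the replicas of type $2$. In Section \ref{sec:strict} we show that it is incompatible with equal shares.

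The variable conjugate to the perturbation is, roughly, the trace of a product of two Hessians. It is a relative of the cycle statistics of \cite{ALR}, and of the Hessian terms in the weights of states in \cite{SubagPure}.

\section{Parisi measures and identities for two temperatures}

\subsection{Parisi measures}\label{sec:parisi}
For a probability measure $\mu$ on $[0,1]$ with $\hat q=\max\supp\mu<1$, set $\phi(t)=\beta\int_t^1\mu([0,s])\,ds$ and
\[
\mathcal P_\beta(\mu)=\frac12\Big(\beta^2\int_0^1\nu'(t)\mu([0,t])\,dt+\int_0^{\hat q}\frac{\beta\,dt}{\phi(t)}+\log(1-\hat q)\Big).
\]
We use the Crisanti--Sommers formula \cite{Tal,Chen}, which states that
\[
F_\beta:=\lim_{N\to\infty}\frac1N\E\log Z_{N,\beta}=\min_\mu\mathcal P_\beta(\mu).
\]
(Truncating the mixture reduces our summability assumption to the one in these references.) The minimizer is unique and is called the Parisi measure. By \cite[Proposition 2.1]{Tal}, $\mu$ is the minimizer if and only if every point of its support maximizes, over $[0,1)$, the function
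\begin{equation}\label{eq:h}
h(t)=\int_0^t\!\!\int_0^s\big(\nu''(u)-\phi(u)^{-2}\big)\,du\,ds.
\end{equation}
We write $\phi_a(t)=\int_t^1\zeta_a(s)\,ds$ for the function $\phi$ associated with $(\beta_a,\mu_a)$. The following consequences are well known.

\begin{lem}\label{lem:parisi}
\begin{enumerate}
\item Under Condition G, the support of the Parisi measure contains $0$.
\item Assume Condition C. Let $q=0$ if $\beta\le\beta_c$, and otherwise let $q$ be the unique solution of $\varphi(q)=\beta(1-q)$. The Parisi measure has $\hat q=q$ and $\phi(t)=\min(\varphi(t),\beta(1-t))$. Moreover, with $A(t)=\int_0^t\sqrt{\nu''(s)}\,ds$,
\begin{equation}\label{eq:F}
F_\beta=\beta A(q)+\frac12\log(1-q)+\frac{\beta^2}2\int_q^1(1-t)\nu''(t)\,dt.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) Suppose that the smallest point $t_0$ of the support is positive. Then $\phi$ is constant on $[0,t_0]$, so $h'$ is strictly convex there. Since $h'(0)=h'(t_0)=0$, we get $h(t_0)<h(0)$, a contradiction.

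(2) The function $\varphi(t)-\beta(1-t)$ is concave and is positive at $1$. It is therefore negative on $[0,q)$ and positive on $(q,1]$. The proposed $\phi$ is concave and nonincreasing, and equals $\beta(1-t)$ on $[q,1]$. Hence it comes from a probability measure with $\hat q=q$. The corresponding $h$ vanishes on $[0,q]$ and is negative on $(q,1)$, so this measure is the minimizer. Substituting it in $\mathcal P_\beta$ gives \eqref{eq:F}.
\end{proof}

\subsection{The identities}
From here until the end of Section \ref{sec:strict} we assume Condition G and fix a limit array $Q$. Its law is invariant under finite permutations of $\mathbb I$ that preserve types. The array $(Q_{ij}^2)$ is positive semidefinite with unit diagonal.

For finite $L\subset\mathbb I$, write $Q_L=(Q_{ij})_{i,j\in L}$, and let $n_a$ be the number of indices of type $a$ in $L$. For $j\in L$, the symbol $j'$ denotes an index outside $L$ with the same type as $j$.

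Let $o=(1,1)\in\mathbb I$, and fix an even $d\ge4$ with $\gamma_d>0$. With $\hat\bs=\bs/\sqrt N$, define
\begin{equation}\label{eq:Xi}
\Xi_N=\langle J^{(d)},w\rangle,\qquad w=\frac1N\,J^{(2)}\otimes(\hat\bs^o)^{\otimes(d-2)}.
\end{equation}
Finally, set
\begin{equation}\label{eq:e}
e_a=\beta_a\gamma_2\Big(1-\int t^2\,d\mu_a\Big)=2\gamma_2\int_0^1\phi_a(t)\,dt.
\end{equation}

\begin{prop}\label{prop:GG}
Along a further subsequence, $\Xi_N$ converges jointly with the overlaps to a square integrable variable $\Xi$. For every finite $L\subset\mathbb I$, the following hold.
\begin{enumerate}
\item Let $f$ be a bounded measurable function of $Q_L$, or of $(Q_L,\Xi)$ if $o\in L$. For $i\in L$ and bounded measurable $\psi$,
\begin{equation}\label{eq:GG}
\sum_{j\in L}\beta_{a(j)}\E\big[f\psi(Q_{ij'})\big]=\sum_{j\in L\setminus\{i\}}\beta_{a(j)}\E\big[f\psi(Q_{ij})\big]+\beta_{a(i)}\,\E f\int\psi\,d\mu_{a(i)}.
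\end{equation}
\item If $\gamma_2>0$, $o\in L$, and $f$ is a bounded measurable function of $Q_L$, then
\begin{equation}\label{eq:second}
\E[f\,\Xi]=\gamma_d\sum_{j\in L}\beta_{a(j)}e_{a(j)}\,\E\big[f\,(Q_{oj}^{d-2}-Q_{oj'}^{d-2})\big].
\end{equation}
\end{enumerate}
\end{prop}

Without $\Xi$, the identities \eqref{eq:GG} are those of \cite{CP13}. Taking $L=\{i\}$ shows that the overlap of two distinct indices of type $a$ has law $\mu_a$.

\begin{proof}
Write $\langle\,\cdot\,\rangle$ for the average over the replicas, and $R_{ij}=R(\bs^i,\bs^j)$. The tensor $w$ does not depend on $J^{(d)}$. The derivative of $H_N(\bs^j)$ with respect to $J^{(d)}$ in the direction $w$ is
\[
D_j=\gamma_d\sqrt N\,\big\langle w,(\hat\bs^j)^{\otimes d}\big\rangle=\gamma_d\,\frac{H_{N,2}(\bs^j)}N\,R_{oj}^{d-2}.
\]
By \eqref{eq:norm}, $D_j$ has bounded second moment. Gaussian integration by parts in $J^{(d)}$ gives
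\[
\E\langle\Xi_N^2\rangle=N^{-2}\,\E\|J^{(2)}\|_{\rm F}^2+\beta_1\E\big\langle\Xi_N(D_o-D_{o'})\big\rangle\le1+C\big(\E\langle\Xi_N^2\rangle\big)^{1/2}.
\]
So $\Xi_N$ is bounded in $L^2$, which proves the first assertion.

For a continuous function $f$ of $(|R_{jk}|)_{j,k\in L}$, the same integration by parts gives
\[
\E\langle f\,\Xi_N\rangle=\sum_{j\in L}\beta_{a(j)}\E\big\langle f\,(D_j-D_{j'})\big\rangle.
\]
By Lemma \ref{lem:energy}, $H_{N,2}(\bs^j)/N\to e_{a(j)}$ in $L^1$. Since $\Xi_N$ is uniformly integrable, \eqref{eq:second} follows for continuous $f$, and hence for bounded measurable $f$.

Now let $p$ be even with $\gamma_p>0$. Let $f$ be bounded and continuous, with a bounded continuous derivative in $\Xi_N$. Integration by parts in $J^{(p)}$ gives
\begin{equation}\label{eq:ibp}
\E\Big\langle f\,\frac{H_{N,p}(\bs^i)}N\Big\rangle=\gamma_p\sum_{j\in L}\beta_{a(j)}\E\big\langle f\,(R_{ij}^p-R_{ij'}^p)\big\rangle+O(1/N).
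\end{equation}
The error comes from the derivative of $\Xi_N$ in the direction $N^{-1/2}(\hat\bs^i)^{\otimes p}$. This derivative vanishes unless $p\in\{2,d\}$, and its absolute value is at most $N^{-3/2}(\|J^{(2)}\|_{\rm op}+\|J^{(d)}\|_{\rm op})$, so \eqref{eq:norm} applies.

By Lemma \ref{lem:energy}, the left-hand side of \eqref{eq:ibp} converges to $\beta_{a(i)}\gamma_p(1-\int t^p\,d\mu_{a(i)})\,\E f$. As $R_{ii}=1$, this proves \eqref{eq:GG} for $\psi(t)=t^p$. The identity is trivial for $\psi=1$. By Condition G and the M\"untz theorem, it holds for all continuous $\psi$. Both sides are integrals of $f\otimes\psi$ against finite measures, so it extends to bounded measurable $f$ and $\psi$.
\end{proof}

\section{Duplication and ultrametricity}\label{sec:dup}

\begin{lem}[Duplication]\label{lem:dup}
Let $i\in L$ and $c>0$. Let $\mathcal E$ be an event determined by $Q_L$, on which $Q_{ij}\le c$ for all $j\in L\setminus\{i\}$. For $k\notin L$ of the same type as $i$, let $\mathcal E^k$ be the event obtained by replacing $i$ with $k$. If $\PP(\mathcal E)>0$, then
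\[
\PP\big(\mathcal E\cap\mathcal E^{i'}\cap\{Q_{ii'}\le c\}\big)>0.
\]
\end{lem}

\begin{proof}
Let $a=a(i)$ and $m=\mu_a([0,c])$. By Lemma \ref{lem:parisi}, $m>0$. For $l=1,2$, let $W_l$ be the limiting frequency of the indices $k$ of type $l$ with $Q_{ik}>c$. It exists by exchangeability.

Let $K\subset\mathbb I\setminus L$ contain $k_l$ indices of type $l$, and set $f=\one_{\mathcal E}\prod_{k\in K}\one\{Q_{ik}>c\}$. Then $\E f=\E[\one_{\mathcal E}W_1^{k_1}W_2^{k_2}]$. Apply \eqref{eq:GG} on $L\cup K$, with this $f$ and $\psi=\one_{(c,\infty)}$. The result is
\[
\E\Big[\one_{\mathcal E}W_1^{k_1}W_2^{k_2}\sum_l(n_l+k_l)\beta_lW_l\Big]
=\Big(\sum_lk_l\beta_l+\beta_a(1-m)\Big)\,\E\big[\one_{\mathcal E}W_1^{k_1}W_2^{k_2}\big].
\]
In other words, $\E[\one_{\mathcal E}\,\mathcal Lg(W_1,W_2)]=0$ for every monomial $g$, where
\[
\mathcal Lg=\sum_l\beta_lW_l(1-W_l)\,\partial_lg+\Big(\beta_a(1-m)-\sum_ln_l\beta_lW_l\Big)g.
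\]
Polynomials are dense in $C^1([0,1]^2)$, so the same holds for all $g$ in this space. For $t\ge0$, set
\[
g_t=e^{t\beta_a(1-m)}\Delta_1^{-n_1}\Delta_2^{-n_2},\qquad\Delta_l=1+(e^{\beta_lt}-1)W_l.
\]
Since $\partial_t\log\Delta_l=\beta_lW_l(1-W_l)\,\partial_l\log\Delta_l+\beta_lW_l$, we have $\partial_tg_t=\mathcal Lg_t$. Therefore
\begin{equation}\label{eq:inv}
\PP(\mathcal E)=\E[\one_{\mathcal E}\,g_t]\qquad\text{for all }t\ge0.
\end{equation}

Let $X$ be the limiting frequency of the indices $k$ of type $a$ for which $\mathcal E^k$ occurs. The events $\mathcal E$ and $\mathcal E^k$ form an exchangeable sequence, so $\PP(\mathcal E\mid X)=X$ by de Finetti's theorem. Thus $X>0$ almost surely on $\mathcal E$, and $\E[\one_{\mathcal E}/X]\le1$.

Suppose that the conclusion fails. Then, almost surely on $\mathcal E$, the event $\mathcal E^k$ implies $Q_{ik}>c$ for every $k$, and so $W_a\ge X$. We have $\Delta_l\ge1$, $n_a\ge1$ and $\Delta_a\ge e^{\beta_at}W_a$. Hence \eqref{eq:inv} gives
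\[
\PP(\mathcal E)\le e^{-t\beta_am}\,\E[\one_{\mathcal E}/X]\le e^{-t\beta_am}.
\]
Letting $t\to\infty$ contradicts $\PP(\mathcal E)>0$.
\end{proof}

Call a matrix $(x_{jk})_{j,k\in L}$ \emph{admissible} if it lies in the support of the law of $Q_L$.

\begin{cor}\label{cor:dup}
Let $(x_{jk})_{j,k\in L}$ be admissible, with $|L|\ge2$, and let $i\in L$. It has an admissible extension to $L\cup\{i'\}$ with
\[
x_{i'j}=x_{ij}\quad\text{for }j\in L\setminus\{i\},\qquad x_{ii'}\le\max_{j\in L\setminus\{i\}}x_{ij}.
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:dup} to the event that $|Q_{jk}-x_{jk}|\le\epsilon$ for all $j,k\in L$, with $c=\epsilon+\max_{j\ne i}x_{ij}$. Let $\epsilon\to0$, using the compactness of the support.
\end{proof}

The remaining step is the geometric argument of \cite{PanUltra}, in which types play no role.

\begin{prop}\label{prop:ultra}
In every admissible $3\times3$ matrix, the two smallest entries above the diagonal are equal.
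\end{prop}

\begin{proof}
Suppose that $x_{ij}<x_{ik}\le x_{jk}=c$. Repeated use of Corollary \ref{cor:dup} replaces each of $i,j,k$ by a group of $n$ indices. In the resulting admissible matrix, entries between different groups have their original values, and all off-diagonal entries are at most $c$.

The squared entries form the Gram matrix of a family of unit vectors. Let $y_i,y_j,y_k$ be the averages of these vectors over the three groups. Then $\|y_j\|^2,\|y_k\|^2\le c^2+1/n$ and $\langle y_j,y_k\rangle=c^2$, so $\|y_j-y_k\|^2\le2/n$. It follows that
\[
0<x_{ik}^2-x_{ij}^2=\langle y_i,y_k-y_j\rangle\le\sqrt{2/n},
\]
which is false for large $n$.
\end{proof}

\section{Sampling from distinct clusters}\label{sec:distinct}

Let $I\subset(0,1]$ be empty or an interval containing $1$, and assume that
\begin{equation}\label{eq:I}
\lambda(I)=0,\qquad m_a:=1-\mu_a(I)>0\quad\text{for }a=1,2.
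\end{equation}
In this section and the next, $L$ contains $o$ and at least one index of type $2$. Let $\mathcal D_L$ be the event that $Q_{jk}\notin I$ for all distinct $j,k\in L$.

\begin{lem}\label{lem:cond}
Let $k\notin L$ have type $a$, and let $f$ be a bounded measurable function of $(Q_L,\Xi)$. For every $i\in L$ of type $a$,
\begin{equation}\label{eq:join}
\E\big[f\,\one_{\mathcal D_L}\one\{Q_{ik}\in I\}\big]=\frac{1-m_a}{n_a}\,\E[f\,\one_{\mathcal D_L}].
\end{equation}
Moreover,
\begin{equation}\label{eq:new}
\E[f\,\one_{\mathcal D_{L\cup\{k\}}}]=m_a\,\E[f\,\one_{\mathcal D_L}].
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:GG} to $f\one_{\mathcal D_L}$ and $\psi=\one_I$. The sum on the right vanishes because of $\mathcal D_L$. On the left, the terms with $a(j)\ne a$ vanish because $\lambda(I)=0$. This gives \eqref{eq:join}. By Proposition \ref{prop:ultra}, the $n_a$ events $\{Q_{ik}\in I\}$ are almost surely disjoint on $\mathcal D_L$. Up to a null set, the rest of $\mathcal D_L$ is $\mathcal D_{L\cup\{k\}}$, which gives \eqref{eq:new}.
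\end{proof}

By \eqref{eq:new}, the conditional laws of $(Q_L,\Xi)$ given $\mathcal D_L$ are well defined and consistent. They determine a law $\bP$ for $(Q,\Xi)$. Under $\bP$, the array $Q$ is ultrametric and exchangeable within types. If $|L|=2$, then $\mathcal D_L$ has probability one. Adding one index to such a set, we find that under $\bP$:
\begin{itemize}
\item the variable $\Xi$ has the same law as under $\PP$;
\item the overlap of two indices of different types has law $\lambda$;
\item the overlap of two distinct indices of type $a$ has law $\mu_a(\,\cdot\mid[0,1]\setminus I)$.
\end{itemize}

Fix $\rho\in[0,1)\setminus I$. The relation $Q_{jk}>\rho$ is an equivalence relation on $\mathbb I$, and we call its classes \emph{clusters}. Let $L_n=\{1,2\}\times\{1,\dots,n\}$. The \emph{shares} $u_C$ and $v_C$ of a cluster $C$ are the fractions of the indices in $L_n$ of type $1$ and of type $2$, respectively, that belong to $C$. With $\alpha_a=\mu_a([0,\rho])/m_a$, counting pairs gives
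\begin{equation}\label{eq:shares}
\bE\sum_Cu_Cv_C=\lambda((\rho,1]),\qquad
\bE\sum_Cu_C^2=1-\alpha_1+\frac{\alpha_1}n,\qquad
\bE\sum_Cv_C^2=1-\alpha_2+\frac{\alpha_2}n.
\end{equation}

\begin{prop}\label{prop:tail}
Under \eqref{eq:I}, we have $\lambda((\rho,1])^2\le(1-\alpha_1)(1-\alpha_2)$. If $\alpha_1=\alpha_2=\alpha$, then
\begin{equation}\label{eq:defect}
1-\alpha-\lambda((\rho,1])=\frac12\lim_{n\to\infty}\bE\sum_C(u_C-v_C)^2.
\end{equation}
\end{prop}

\begin{proof}
Use \eqref{eq:shares} and let $n\to\infty$. The first claim follows from the Cauchy--Schwarz inequality, and the second by expanding the square.
\end{proof}

\begin{rem}\label{rem:grem}
In a GREM, the reference free energy of a cluster fixes the intensity of the Poisson process of its subclusters. The share of the cluster is proportional to this intensity. Reference free energies that do not depend on temperature therefore correspond to the vanishing of \eqref{eq:defect} for $I=[q_1,1]$. We use this only to interpret Theorem \ref{thm:frsb}.
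\end{rem}

The following consequence will be used in Section \ref{sec:sections}.

\begin{cor}\label{cor:orth}
Under Condition G, for all $n\ge1$ and $\eta>0$,
\[
\liminf_{N\to\infty}\PP\big(|R(\bs^j,\bs^k)|<\eta\text{ for all distinct }j,k\in L_n\big)>0.
\]
\end{cor}

\begin{proof}
Take a limit array along a subsequence that realizes the lower limit, and let $0<\rho<\min(\eta,1)$. Proposition \ref{prop:tail} with $I=\emptyset$ and Lemma \ref{lem:parisi} give $\lambda([0,\rho])>0$. Add one index at a time, using Lemma \ref{lem:dup} with $c=\rho$. This shows that, with positive probability, all off-diagonal entries of $Q_{L_n}$ are at most $\rho$.
\end{proof}

\section{Level crossings of order one}\label{sec:strict}

We keep the notation of Section \ref{sec:distinct}, and show that the two shares cannot agree.

\begin{prop}\label{prop:strict}
Assume \eqref{eq:I}, and suppose that $\gamma_2>0$, $e_1\ne e_2$ and $\alpha_1=\alpha_2=\alpha\in(0,1)$. Then $\lambda((\rho,1])<1-\alpha$.
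\end{prop}

The proof rests on an identity in which only the replicas of type $2$ are perturbed. Set $\psi(t)=t^{d-2}$.

\begin{lem}\label{lem:onetype}
Assume \eqref{eq:I}, $\gamma_2>0$ and $e_1\ne e_2$. There is a variable $Y$ with $\bE Y^2<\infty$ such that, for every $L$ and every bounded measurable function $f$ of $Q_L$,
\begin{equation}\label{eq:onetype}
\bE[fY]=m_2\sum_{j\in L:\,a(j)=2}\bE\big[f\,\big(\psi(Q_{oj})-\psi(Q_{oj'})\big)\big].
\end{equation}
\end{lem}

\begin{proof}
Since $Q_{oo}=1$, the identity \eqref{eq:GG} with $i=o$ reads
\[
\sum_{j\in L}\beta_{a(j)}\E\big[f\,\big(\psi(Q_{oj})-\psi(Q_{oj'})\big)\big]=\kappa\,\E f,\qquad\kappa=\beta_1\Big(1-\int\psi\,d\mu_1\Big).
\]
Multiply it by $\gamma_de_1$ and subtract the result from \eqref{eq:second}. The terms of type $1$ cancel, leaving
\begin{equation}\label{eq:onetype0}
\E[fY]=\sum_{j\in L:\,a(j)=2}\E\big[f\,\big(\psi(Q_{oj})-\psi(Q_{oj'})\big)\big],\qquad
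Y=\frac{\Xi-\gamma_de_1\kappa}{\gamma_d\beta_2(e_2-e_1)}.
\end{equation}
The variable $Y$ has the same law under $\bP$ as under $\PP$, so $\bE Y^2<\infty$.

Let $k\notin L$ have type $2$. Split $\mathcal D_L$ into $\mathcal D_{L\cup\{k\}}$ and the events $\{Q_{jk}\in I\}$, where $j\in L$ has type $2$. On the $j$-th of these we have $Q_{jk}>Q_{oj}$, and so $Q_{ok}=Q_{oj}$ by ultrametricity. Lemma \ref{lem:cond} now gives
\[
\frac{\E[f\one_{\mathcal D_L}\psi(Q_{ok})]}{\PP(\mathcal D_L)}
=m_2\,\bE[f\psi(Q_{ok})]+\frac{1-m_2}{n_2}\sum_{j\in L:\,a(j)=2}\bE[f\psi(Q_{oj})].
\]
Apply \eqref{eq:onetype0} to $f\one_{\mathcal D_L}$, divide by $\PP(\mathcal D_L)$, and substitute this expression. The result is \eqref{eq:onetype}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strict}]
Suppose not. Then both sides of \eqref{eq:defect} vanish. Let $U_n$ and $V_n$ be the two shares of the cluster containing $o$. By the exchangeability of the indices of type $1$,
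\begin{equation}\label{eq:UV}
\bE(V_n-U_n)^2=\bE\sum_Cu_C(u_C-v_C)^2\longrightarrow0.
\end{equation}

Apply \eqref{eq:onetype} with $L=L_n$ and $f=V_n-U_n$. In the $j$-th summand, $f-\frac1n\one\{Q_{oj}>\rho\}$ is unchanged when $j$ and $j'$ are exchanged, so it contributes nothing. Hence, for any two distinct indices $j,k$ of type $2$,
\begin{align*}
\bE\big[(V_n-U_n)Y\big]&=m_2\,\bE\big[\one\{Q_{oj}>\rho\}\big(\psi(Q_{oj})-\psi(Q_{ok})\big)\big]\\
&=m_2\,\bE\big[\one\{Q_{oj}>\rho\ge Q_{ok}\}\big(\psi(Q_{oj})-\psi(Q_{ok})\big)\big].
\end{align*}
The second equality holds because the event that both overlaps exceed $\rho$ is symmetric in $j$ and $k$. The left-hand side tends to zero by \eqref{eq:UV}, while the right-hand side does not depend on $n$. As $\psi$ is strictly increasing, $\bP(Q_{oj}>\rho\ge Q_{ok})=0$.

It follows that $V_n\in\{0,1\}$ almost surely. By \eqref{eq:UV}, $\bE[U_n(1-U_n)]\to0$. Therefore, for distinct indices $i,l\ne o$ of type $1$,
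\begin{equation}\label{eq:zero}
\bP(Q_{oi}>\rho\ge Q_{ol})=0.
\end{equation}
On the other hand, \eqref{eq:GG} on the set $\{o,i\}$ gives
\[
\PP\big(Q_{oi}\in(\rho,1]\setminus I,\ Q_{ol}\le\rho\big)=\frac12\,\mu_1\big((\rho,1]\setminus I\big)\,\mu_1([0,\rho])=\frac12m_1^2\,\alpha(1-\alpha)>0.
\]
On this event $Q_{il}=Q_{ol}$, so none of the three overlaps lies in $I$. The event thus has positive probability under $\bP$ as well, contradicting \eqref{eq:zero}.
\end{proof}

\section{The free energy on sections}\label{sec:sections}

The result of this section and its method, uniform concentration for many orthogonal replicas in a band, are essentially due to Subag \cite{SubagLand}. We include a proof because for the mixtures \eqref{eq:log} we need overlaps outside the support of the Parisi measure.

\begin{prop}\label{prop:nocost}
Assume Conditions G and C and let $\beta_c<\beta_1<\beta_2$. Then \eqref{eq:nocost} holds for all $\rho\in(0,q_1]$ and $\epsilon>0$.
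\end{prop}

\begin{proof}
Constants $C,c>0$ may depend on $\nu,\rho,\beta_1,\beta_2$. Fix $\bs_0$ with $\|\bs_0\|^2=N\rho$. The section through $\bs_0$ consists of the points $\bs_0+\sqrt{1-\rho}\,\bu$ with $\bu\perp\bs_0$ and $\|\bu\|^2=N$. As in \cite[Section 7]{BSZ},
\[
H_N\big(\bs_0+\sqrt{1-\rho}\,\bu\big)-H_N(\bs_0)=\sqrt{1-\rho}\,\langle\nabla H_N(\bs_0),\bu\rangle+\tilde H(\bu),
\]
where $\tilde H$ is a centered Gaussian field with covariance $N\tilde\nu(R(\bu,\bu'))$ and
\[
\tilde\nu(x)=\nu(\rho+(1-\rho)x)-\nu(\rho)-(1-\rho)\nu'(\rho)x.
\]
Up to a factor $1+O(1/N)$, which does not affect limiting free energies, $\tilde H$ is a mixed model in dimension $N-1$. Its mixture satisfies Conditions G and C. Let $\tilde F_\beta$ be its free energy. Comparing \eqref{eq:F} for $\nu$ and $\tilde\nu$, and using $\rho\le q_a$, we obtain
\begin{equation}\label{eq:split}
F_{\beta_a}=\beta_aA(\rho)+\frac12\log(1-\rho)+\tilde F_{\beta_a},\qquad a=1,2.
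\end{equation}
Next apply \eqref{eq:F} to the mixture $\nu(\rho x)$, divide by $\beta$, and let $\beta\to\infty$. With \eqref{eq:conc}, this shows that for every $\delta>0$, with probability tending to one,
\begin{equation}\label{eq:GS}
\max_{\|\bs_0\|^2=N\rho}H_N(\bs_0)\ge N(A(\rho)-\delta).
\end{equation}

Let $\mathcal O$ be the set of families $(\bu^j)_{j\in L_n}$ with $|R(\bu^j,\bu^k)|\le1/n$ for $j\ne k$. Integrating with respect to the uniform probability measures, set
\[
\Phi(\bs_0)=\frac1{Nn}\log\int_{\mathcal O}\exp\sum_{j\in L_n}\beta_{a(j)}\Big(H_N\big(\bs_0+\sqrt{1-\rho}\,\bu^j\big)-H_N(\bs_0)\Big).
\]
On $\mathcal O$ the exponent has variance at most $CNn$. By \eqref{eq:conc},
\begin{equation}\label{eq:Phi}
\PP\big(|\Phi(\bs_0)-\E\Phi(\bs_0)|>\delta\big)\le2e^{-cNn\delta^2}.
\end{equation}
Also $\|\sum_j\beta_{a(j)}\bu^j\|\le C\sqrt{Nn}$ on $\mathcal O$. Removing the linear terms therefore changes $\E\Phi$ by at most $C/\sqrt n$. After their removal, the integral is a product of $2n$ partition functions of $\tilde H$, multiplied by the Gibbs probability of $\mathcal O$. By Corollary \ref{cor:orth} for $\tilde\nu$, with probability bounded away from zero, this Gibbs probability is bounded away from zero. Together with \eqref{eq:conc}, this gives
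\[
\liminf_{N\to\infty}\E\Phi(\bs_0)\ge\tilde F_{\beta_1}+\tilde F_{\beta_2}-C/\sqrt n.
\]

Fix a small $\delta>0$ and a deterministic $\delta\sqrt N$-net of the sphere of radius $\sqrt{N\rho}$, with at most $(3/\delta)^N$ points. Choose $n\ge1/\delta$ large. By \eqref{eq:Phi} and a union bound, with probability tending to one, $\Phi\ge\tilde F_{\beta_1}+\tilde F_{\beta_2}-2\delta$ on the whole net. By \eqref{eq:GS} and \eqref{eq:grad}, some point $\bs_0$ of the net satisfies $H_N(\bs_0)\ge N(A(\rho)-C\delta)$.

Group $L_n$ into $n$ pairs with one index of each type, and drop all constraints between different pairs. This shows that the integral over a single pair with $|R(\bu,\bu')|\le1/n$ is at least $e^{N\Phi(\bs_0)}$. Now thicken the section to a band of width $\delta\sqrt N$. The band has measure at least $(1-\rho)^{N/2}e^{-CN\delta}$, and by \eqref{eq:grad} the Hamiltonian changes by at most $CN\delta$ across it. Hence, with probability tending to one,
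\begin{multline*}
\frac1N\log\Big(Z_{N,\beta_1}Z_{N,\beta_2}\,G_{N,\beta_1}\times G_{N,\beta_2}\big(|R-\rho|\le C\delta\big)\Big)\\
\ge\log(1-\rho)+(\beta_1+\beta_2)A(\rho)+\tilde F_{\beta_1}+\tilde F_{\beta_2}-C\delta.
\end{multline*}
By \eqref{eq:split}, the right-hand side is $F_{\beta_1}+F_{\beta_2}-C\delta$. Since $\delta$ is arbitrary, \eqref{eq:nocost} follows.
\end{proof}

\section{Proofs of the main results: Theorems \ref{thm:tree}, \ref{thm:frsb} and \ref{thm:log} and Corollary \ref{cor:chaos}}

\subsection{Proof of Theorem \ref{thm:tree}}
Part (1) is Proposition \ref{prop:ultra}. For the other parts, let $L=\{i,j\}$, where $i$ and $j$ have different types.

Let $c\in\supp\lambda$. By Corollary \ref{cor:dup}, there is an admissible matrix with $x_{ij}=x_{i'j}=c$ and $x_{ii'}\le c$. Proposition \ref{prop:ultra} forces $x_{ii'}=c$, so $c\in\supp\mu_{a(i)}$. If $c>0$ is an atom of $\lambda$, apply Lemma \ref{lem:dup} to $\mathcal E=\{Q_{ij}=c\}$. In the same way we get $\PP(Q_{ii'}=c)>0$. Since $i$ may have either type, Part (2) follows.

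Now let $0\le t<r$, $f=\one\{Q_{ij}>t\}$ and $\psi=\one_{(t,1]}$. By ultrametricity, $f\psi(Q_{ik})=f\psi(Q_{jk})$ for every $k$. Thus \eqref{eq:GG} has the same left-hand side at $i$ and at $j$. Equating the right-hand sides gives
\[
\big(\beta_1+\beta_2-\zeta_1(t)\big)\E f=\big(\beta_1+\beta_2-\zeta_2(t)\big)\E f.
\]
As $\E f>0$, we get $\zeta_1(t)=\zeta_2(t)$. Hence $\phi_1-\phi_2$ is constant on $[0,r]$.

By Part (2), $r$ is an interior maximizer of \eqref{eq:h} at both temperatures, so
\[
\int_0^r\phi_1^{-2}=\nu'(r)=\int_0^r\phi_2^{-2}.
\]
The constant is therefore zero, and in particular
\begin{equation}\label{eq:phir}
\phi_1(r)=\phi_2(r).
\end{equation}
If $r=q_2$, then $\phi_2(r)=\beta_2(1-r)>\beta_1(1-r)\ge\phi_1(r)$, contradicting \eqref{eq:phir}. This proves Part (3).\qed

\subsection{Proof of Corollary \ref{cor:chaos}}
If the supports meet only at $0$, then $\lambda=\delta_0$ by Theorem \ref{thm:tree}. If $\supp\mu_2$ has at most two points, it equals $\{0,q_2\}$ by Lemma \ref{lem:parisi}. Parts (2) and (3) of the theorem then give $r=0$.

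If \eqref{eq:states} fails, a diagonal argument produces a limit array with $\lambda([q_1,1])>0$. By Theorem \ref{thm:tree}, $r=q_1$, and this point is an atom of $\mu_2$ in $(0,q_2)$. By \eqref{eq:phir}, $\beta_1=\phi_2(r)/(1-r)$. So the atom determines $\beta_1$.\qed

\subsection{Proof of Theorem \ref{thm:frsb}}
Take a limit array along a subsequence that realizes the upper limit in \eqref{eq:main}. By Lemma \ref{lem:parisi}, $0<q_1<q_2$ and $\mu_2$ has no atoms in $(0,q_2)$. By Theorem \ref{thm:tree}, $\lambda([q_1,1])=0$ and $\lambda(\{\rho\})=0$. In particular, the upper limit equals $\lambda((\rho,1])$.

The function $\zeta$ is nonnegative, nondecreasing, analytic and not constant. It is therefore strictly increasing, and $0<\zeta(\rho)<\zeta(q_1)$. Thus \eqref{eq:I} holds with $I=[q_1,1]$, and
\[
m_a=\frac{\zeta(q_1)}{\beta_a},\qquad\alpha_1=\alpha_2=\frac{\zeta(\rho)}{\zeta(q_1)}\in(0,1).
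\]
Finally, Lemma \ref{lem:parisi} shows that $\phi_1=\phi_2$ on $[0,q_1]$ and $\phi_1<\phi_2$ on $(q_1,1)$. By \eqref{eq:e}, $e_1<e_2$. Proposition \ref{prop:strict} now gives \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:log}}
Here $\gamma_p^2=b^2\theta^p/p$ for all $p\ge2$, and $\varphi(t)=(1-\theta t)/(\theta b)$. So Conditions G and C hold, with $\beta_c=1/(\theta b)$ and $\zeta\equiv1/b$. By Lemma \ref{lem:parisi}, the Parisi measure is $\delta_0$ for $\beta\le\beta_c$. For $\beta>\beta_c$ it is
\[
\frac1{b\beta}\,\delta_0+\Big(1-\frac1{b\beta}\Big)\delta_q,\qquad q=\frac{\theta b\beta-1}{\theta b\beta-\theta}.
\]
Corollary \ref{cor:chaos} gives temperature chaos, and Proposition \ref{prop:nocost} gives \eqref{eq:nocost}.\qed

\appendix
\section{Auxiliary results}

We use three standard estimates. First, let $\|J^{(p)}\|_{\rm op}$ be the maximum of $\langle J^{(p)},y_1\otimes\cdots\otimes y_p\rangle$ over unit vectors $y_1,\dots,y_p$. A union bound over a net gives, for all $p$ and $k$,
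\begin{equation}\label{eq:norm}
\E\|J^{(p)}\|_{\rm op}^k\le C_{p,k}N^{k/2}.
\end{equation}
In particular, $\sup_{\bs\in\SN}|H_{N,p}(\bs)|/N$ has bounded moments. Second, by \cite[Corollary 59]{BSZ}, with probability tending to one,
\begin{equation}\label{eq:grad}
\sup_{\|x\|\le\sqrt N}\|\nabla H_N(x)\|\le C\sqrt N.
\end{equation}
Third, let $X$ be a continuous centered Gaussian field on a compact set, with variance at most $v$. For integrals with respect to any nonzero finite measure (see \cite[Theorem 1.2]{PanBook}),
\begin{equation}\label{eq:conc}
\PP\Big(\Big|\log\int e^X-\E\log\int e^X\Big|>t\Big)\le2e^{-t^2/(4v)}.
\end{equation}
The last lemma is also standard.

\begin{lem}\label{lem:energy}
Let $\gamma_p>0$, let $\mu$ be the Parisi measure at $\beta>0$, and let $\bs$ be a sample from $G_{N,\beta}$. Then
\[
\frac{H_{N,p}(\bs)}N\longrightarrow E:=\beta\gamma_p\Big(1-\int t^p\,d\mu\Big)\quad\text{in }L^1.
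\]
\end{lem}

\begin{proof}
Regard $F_\beta$ as a function of $\gamma_p$. It is convex. It is bounded above by the smooth function $\mathcal P_\beta(\mu)$, with $\mu$ held fixed, and the two agree at the given value of $\gamma_p$. So $F_\beta$ is differentiable there, with derivative $\beta E$. For $t,\epsilon>0$,
\[
G_{N,\beta}\big(H_{N,p}\ge N(E+\epsilon)\big)\le e^{-N\beta t(E+\epsilon)}\,\frac{Z_{N,\beta}(\gamma_p+t)}{Z_{N,\beta}(\gamma_p)}.
\]
For small $t$, the right-hand side tends to zero in probability, by \eqref{eq:conc}. The lower tail is treated in the same way with $t<0$. Convergence in $L^1$ follows from \eqref{eq:norm}.
\end{proof}

\end{document}
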